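# A sharp regularity threshold for descent along diffusion-map gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almeida Gomez, Silva Neto and Zubelli approximate the Riemannian gradient on a submanifold by a Gaussian integral operator of bandwidth $t$. For $C^1$ functions on smooth submanifolds, they show that limits of the associated flow as $t\to0$ do not increase the function. We determine how far this extends, for the integral operator projected orthogonally onto the tangent space. For $\alpha,\beta\in(0,1]$, descent holds for all $\alpha$-Hölder functions on all closed $C^{1,\beta}$ submanifolds if and only if $\alpha+2\beta>1$. When $\alpha+2\beta=1$, we construct a surface in $\mathbb R^3$ and a function for which the flow, from an open set of initial points, converges to a curve that ends by climbing at unit rate. We also show that the worst-case uniform distance from the field to the gradient fields has exact order $t^{\alpha+2\beta-1}$. On a smooth closed connected submanifold of dimension at least two we prove a dichotomy: either the field is always a gradient up to $O(t^\infty)$, or the flow of some smooth function has a periodic orbit for every small $t$.

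**Mathematics Subject Classification:** Primary: 65K05, 90C56; Secondary: 53A07, 37C27.

## 1 Introduction

Many optimization methods replace the gradient by an average of function differences. In Euclidean space, the Gaussian average is the gradient of a mollified objective, so the resulting flow decreases a function close to the original one. This explains why such methods can be used for nonsmooth problems. In this article we ask whether the same holds on a submanifold.

We study the operator $\overline P_t$ introduced by Almeida Gomez, Silva Neto and Zubelli [1], which is built from the diffusion-map kernel [2]. They prove that $\overline P_tf/t^2\to\nabla f$ for smooth data, and they propose its flow as a way to minimize Lipschitz functions. Their descent result [1, Proposition 3.2] assumes a smooth submanifold and a continuously differentiable function. In their conclusions they leave open whether $\overline P_tf$ globally approximates a smoothed gradient. We read this as a question about the uniform distance to gradient fields.

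Both matters are governed by one exponent. Let $f$ be $\alpha$-Hölder on a closed $C^{1,\beta}$ submanifold. We show that the tangential part of $\overline P_tf/t^2$ is within $O(t^{\alpha+2\beta-1})$ of the gradient of a smoothing of $f$, and that this order is attained. Descent follows when $\alpha+2\beta>1$, and it holds for every continuous function when $\beta\ge1/2$.

Our main result is that descent fails on the critical line $\alpha+2\beta=1$. The failure occurs in the full limit $t\to0$, so no choice of a vanishing sequence of bandwidths avoids it. A weaker defect remains for smooth data. On any ellipsoid in $\mathbb R^3$ other than a sphere, for example, the flow of a suitable smooth function has a periodic orbit for every small $t$.

For $\alpha=\beta$ the threshold is $1/3$, as in Onsager's conjecture on the Euler equations. Our positive result parallels the commutator argument of Constantin, E and Titi [3], and our example uses corrugations in the spirit of Nash [11]. No result from those works is needed.

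Several other methods optimize over manifolds known through samples; see Refs. [6, 13]. The analysis in Ref. [6] assumes a $C^2$ manifold and an objective with Lipschitz gradient. Ref. [10] compares nonlocal and classical descent for $C^2$ objectives on Euclidean domains, and Ref. [12] gives pointwise asymptotics of Gaussian Laplacians on manifolds with kinks. Franz et al. [4] show that the normalized drift fields used in generative models are generally not conservative, but there the Gaussian kernel is the conservative exception. Jones and Lanners [8] compute gradients with essentially the operator of Ref. [1], and report that a mean-centred version performs slightly better. Our results separate the two versions rigorously (Section 3.1). To our knowledge, neither the threshold nor the periodic orbits have appeared before.

Section 2 states the results, and Section 3 proves descent. Section 4 constructs the ascending flow and proves the lower bound. Section 5 treats smooth submanifolds. Appendices A and B contain the kernel computations.

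## 2 Diffusion-map gradients

Let $\mathcal M\subset\mathbb R^n$ be a connected $C^1$ submanifold of dimension $d$ that is closed, that is, compact and without boundary. Let $\Pi_p$ be the orthogonal projection onto $T_p\mathcal M$. We fix $\delta\in(1/2,1)$ and write
$$K_t(p,q)=e^{-\|q-p\|^2/2t^2},\qquad U=U(p,t^\delta)=\{q\in\mathcal M:\|q-p\|\le t^\delta\}.$$
For continuous $f$, the operator of Ref. [1] is
$$\overline P_tf(p)=\frac{\int_U(q-p)(f(q)-f(p))K_t(p,q)\,dq}{\int_UK_t(p,q)\,dq}.\tag{2.1}$$

This vector need not be tangent, so it must be projected to define a flow on $\mathcal M$. We use the orthogonal projection. To first order in the step size, this is what Algorithm 2 of Ref. [1] does with a nearest-point retraction. Thus we study
$$c'(s)=-V_tf(c(s)),\qquad V_tf(p)=t^{-2}\,\Pi_p\overline P_tf(p).\tag{2.2}$$
For small $t$ the boundary of $U$ is a null set. Hence $V_tf$ is continuous, and Peano's theorem gives solutions. We also define
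$$D_t(p)=\int_{\mathcal M}K_t(p,q)\,dq,\qquad F_t(p)=\frac1{D_t(p)}\int_{\mathcal M}K_t(p,q)f(q)\,dq.$$

Throughout, $t$ is small, $C$ and $c_0$ are positive constants independent of $t$, and $Z$ is a standard Gaussian vector. The notation $O(t^\infty)$ means $O(t^i)$ for every $i$. A *modulus* is a nonzero, continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Every continuous map on $\mathcal M$ has one.

**Theorem 2.1.** *Let $\omega$ and $\eta$ be moduli such that $|f(p)-f(q)|\le\omega(\|p-q\|)$ and $\|\Pi_p-\Pi_q\|\le\eta(\|p-q\|)$. Put $\theta(t)=\omega(t)\eta(t)^2/t$. Then*
$$\|F_t-f\|_\infty\le C\omega(t),\qquad\|V_tf-\nabla F_t\|_\infty\le C\theta(t).\tag{2.3}$$
*Suppose that $\theta(t)\to0$. Then every sequence of solutions of Eq. (2.2) on $[0,T]$, with bandwidths tending to zero, has a uniformly convergent subsequence. Every such limit $c$ belongs to $H^1$ and satisfies*
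$$f(c(s_2))+\int_{s_1}^{s_2}\|c'\|^2\,ds\le f(c(s_1))\qquad(s_1<s_2).\tag{2.4}$$

The main result is the following example.

**Theorem 2.2.** *Let $\alpha,\beta>0$ satisfy $\alpha+2\beta=1$. There are a closed $C^{1,\beta}$ surface $\mathcal M\subset\mathbb R^3$ and an $\alpha$-Hölder function $f$ with the following properties. The surface contains the rectangle $[-4,4]\times[-2,0]\times\{0\}$, on which $f(x,y,0)=x-y$. If $|x_0|\le1$ and $-1\le y_0\le0$, then, as $t\to0$, all solutions of Eq. (2.2) starting at $(x_0,y_0,0)$ converge uniformly on $[0,2]$ to*
$$c(s)=\begin{cases}(x_0-s,\ y_0+s,\ 0),&s\le|y_0|,\\ (x_0-2|y_0|+s,\ 0,\ 0),&s\ge|y_0|.\end{cases}$$
*In particular, $(f\circ c)'(s)=1$ for $s>|y_0|$.*

The limit curve stays in a rectangle on which the surface is flat and the function is linear. We say that *descent holds* for $(\mathcal M,f)$ if $f$ is nonincreasing along every uniform limit of solutions with $t\to0$.

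**Corollary 2.3.** *Let $\alpha,\beta\in(0,1]$. Descent holds for all $\alpha$-Hölder functions on all closed $C^{1,\beta}$ submanifolds if and only if $\alpha+2\beta>1$. It holds for all continuous functions on all such submanifolds if and only if $\beta\ge1/2$.*

*Proof.* Sufficiency follows from Theorem 2.1. In the remaining cases $\beta<1/2$, and we apply Theorem 2.2 with the exponents $1-2\beta$ and $\beta$. ∎

The rate in Eq. (2.3) cannot be improved by choosing a potential other than $F_t$.

**Theorem 2.4.** *For all $\alpha,\beta\in(0,1]$ there are a closed $C^{1,\beta}$ surface in $\mathbb R^3$ and an $\alpha$-Hölder function $f$ such that, for all small $t$,*
$$\inf_{\Phi\in C^1(\mathcal M)}\|V_tf-\nabla\Phi\|_\infty\ge c_0\,t^{\alpha+2\beta-1}.$$

If $\mathcal M$ is smooth, there is an expansion
$$(2\pi t^2)^{-d/2}D_t\sim1+\kappa_1t^2+\kappa_2t^4+\cdots$$
whose coefficients are smooth functions on $\mathcal M$; see Appendix B.

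**Theorem 2.5.** *Let $\mathcal M$ be smooth and let $d\ge2$.*

1. *If every $\kappa_j$ is constant, then $V_tf=\nabla F_t+O(t^\infty)$ uniformly, for every continuous $f$.*
2. *Otherwise, let $\kappa_j$ be the first nonconstant coefficient. There is a smooth $f\ge0$, vanishing exactly on a closed curve $\Gamma$ of length $|\Gamma|$, such that for every small $t$, Eq. (2.2) has a periodic orbit of period $(|\Gamma|+O(t))\,t^{-2j-4}$. Moreover, every solution starting in a fixed neighbourhood of $\Gamma$ travels along $\Gamma$ forever and does not converge.*

In the second case $V_tf$ is not a gradient for any Riemannian metric. For a surface in $\mathbb R^3$ with principal curvatures $k_1,k_2$, we have $\kappa_1=(k_1-k_2)^2/8$. A closed surface with nonzero Euler characteristic has an umbilic point. Hence the second case applies, with $j=1$, to every such surface except the round spheres.

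## 3 Flows on submanifolds of low regularity

Let $W_tf$ be defined as $V_tf$, but with both integrals in Eq. (2.1) taken over all of $\mathcal M$. We use the identity $\nabla_pK_t=t^{-2}\Pi_p(q-p)K_t$, familiar from mean shift [5]. It gives
$$W_tf=\frac{\nabla(D_tF_t)-f\,\nabla D_t}{D_t}=\nabla F_t+(F_t-f)\nabla\log D_t.\tag{3.1}$$
The next lemma shows that the last factor is quadratic in $\eta$.

**Lemma 3.1.** *With $\omega$ and $\eta$ as in Theorem 2.1, we have uniformly on $\mathcal M$*
$$V_tf=W_tf+O(t^\infty),\qquad|F_t-f|\le C\omega(t),\qquad\|\nabla\log D_t\|\le C\eta(t)^2/t.$$

*Proof.* Any modulus satisfies $\omega(s)\le(1+s/t)\omega(t)$, and $\omega(t)\ge c_0t$ for small $t$. The second inequality lets us absorb errors of size $O(t^\infty)$.

By compactness there is $r_0>0$ such that, for each $p$, the submanifold contains the graph of a map $h$ over $\{v\in T_p\mathcal M:\|v\|<r_0\}$, this graph contains $\mathcal M\cap B(p,r_0)$, and
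$$h(0)=0,\qquad\|Dh(v)\|\le\min\{1,C\eta(\|v\|)\}.$$
It follows that $D_t\ge c_0t^d$. Outside $U$ we have $K_t\le e^{-t^{2\delta-2}/2}$, which proves the first assertion. The second follows by integrating $|f(q)-f(p)|\le(1+\|q-p\|/t)\,\omega(t)$.

The volume element of the graph is $J=\det(I+Dh^TDh)^{1/2}=1+O(\eta(\|v\|)^2)$, and $\|h(v)\|\le C\|v\|\eta(\|v\|)$. Therefore
$$\big|e^{-\|h(v)\|^2/2t^2}J(v)-1\big|\le C\eta(t)^2(1+\|v\|/t)^4.$$
Since $ve^{-\|v\|^2/2t^2}$ is odd,
$$\nabla D_t(p)=t^{-2}\int_{\|v\|<r_0}v\,e^{-\|v\|^2/2t^2}\big(e^{-\|h\|^2/2t^2}J-1\big)\,dv+O(t^\infty)=O(t^{d-1}\eta(t)^2).$$
Dividing by $D_t$ completes the proof. ∎

*Proof of Theorem 2.1.* Eq. (3.1) and Lemma 3.1 give Eq. (2.3). Along a solution $c_t$ we thus have
$$\frac d{ds}F_t(c_t)\le-\|c_t'\|^2+C\theta(t)\|c_t'\|\le-(1-\theta(t))\|c_t'\|^2+C^2\theta(t).$$
Integrating and enlarging $C$, we obtain
$$f(c_t(s_2))+(1-\theta(t))\int_{s_1}^{s_2}\|c_t'\|^2ds\le f(c_t(s_1))+C\omega(t)+CT\theta(t).$$
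If $\theta(t)\to0$, the curves are bounded in $H^1$. A subsequence then converges uniformly and weakly in $H^1$, and weak lower semicontinuity gives Eq. (2.4). ∎

### 3.1 The centred operator

Replace $f(p)$ in Eq. (2.1) by the kernel average of $f$ over $U$. This gives the mean-centred covariance of Ref. [8]. The computation in Eq. (3.1) now yields the field $\nabla F_t+O(t^\infty)$. By the preceding proof, its flow satisfies the descent conclusions of Theorem 2.1 for every continuous function on every closed $C^1$ submanifold. Thus centring removes the ascent in Theorem 2.2.

## 4 Construction of an ascending flow

We place a sequence of thin corrugated strips beside a flat half-plane. In a strip whose scale matches $t$, the last term of Eq. (3.1) pushes the flow uphill. Each strip also carries a step that stops the flow only when the scale of the strip exceeds $t$. The flow therefore crosses the finer strips and is caught by one of the matching scale.

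### 4.1 Corrugated cylinders and transverse profiles

Consider the cylinder $\{(u,w,\varepsilon\cos u):u,w\in\mathbb R\}$, where $0\le\varepsilon\le1$, with bandwidth $\tau$. Let $H_\tau$ be convolution on $\mathbb R$ with the Gaussian density of variance $\tau^2$. Define
$$\mathcal K(u,v)=\exp\Big(-\frac{(v-u)^2+\varepsilon^2(\cos v-\cos u)^2}{2\tau^2}\Big)\sqrt{1+\varepsilon^2\sin^2v},$$
$$\ell(u)=\log\int\mathcal K(u,v)\,dv,\qquad Ga(u)=e^{-\ell(u)}\int\mathcal K(u,v)a(v)\,dv.$$
We write $\tilde g$ for the kernel average of a function $g(u,w)$ over the whole cylinder. The Gaussian factorizes, so the average of $a(u)\phi(w)$ is $Ga(u)\,H_\tau\phi(w)$. By Eq. (3.1), the first two Cartesian components of $W_\tau g$ are
$$\frac{\partial_u\tilde g+(\tilde g-g)\,\ell'(u)}{1+\varepsilon^2\sin^2u}\qquad\text{and}\qquad\partial_w\tilde g.\tag{4.1}$$

Put $b=\frac12+e^{-2}-e^{-1/2}=0.0288\ldots>0$. The next two lemmas are proved in Appendix A.

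**Lemma 4.1.** *For all $\varepsilon\in[0,1]$ and $\tau>0$, with an absolute constant $C$,*
$$|\ell'|\le\frac C\tau,\qquad|(Ga)'|\le\frac{C\|a\|_\infty}\tau,\qquad|(Ga)'|+\frac{|Ga-a|}\tau\le C\operatorname{Lip}(a).\tag{4.2}$$
*As $(\varepsilon,\tau)\to(0,1)$, we have $\varepsilon^{-2}\ell'(u)\to b\sin2u$ uniformly in $u$. In the same limit, if $a$ is a linear function plus a trigonometric polynomial, then $Ga-H_1a\to0$ uniformly together with its derivative.*

**Lemma 4.2.** *For each integer $N\ge1$ there are even functions $\psi\in C_c^\infty(-1,1)$ and $\nu\in C_c^\infty(-3,3)$, with $\psi(0)=4/b$, such that:*

1. *$|H_\tau\psi(w)|\le C(w^2+|1-\tau|)^{2N}$ for $(w,\tau)$ near $(0,1)$.*
2. *$H_\tau\nu(w)\ge|H_\tau\psi'(w)|$ for all $w$ if $\tau\ge1$. If $\tau<1$ is close to $1$, the same holds whenever $w^2\ge C(1-\tau)$.*
3. *$H_\tau\nu(0)\le-c_0(1-\tau)$ for $\tau<1$ close to $1$.*

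The step is $\chi(w)=-\int_{-\infty}^w\nu$. It vanishes for $w\le-3$ and is constant for $w\ge3$. Since $\chi-\chi(0)$ is odd, we have $H_1\chi(0)=\chi(0)$.

### 4.2 The surface and the function

Let $\alpha,\beta\in(0,1]$. Fix an integer $N$ with $N\alpha\ge9$ and $N\beta\ge1$, and take the profiles of Lemma 4.2. For $j\ge2$ put
$$r_j=j^{-N},\qquad\varepsilon_j=r_j^\beta,\qquad\rho_j=\frac1{4j^2},\qquad u_j=\frac x{r_j},\qquad w_j=\frac{y-1/j}{r_j}.$$
The strips $S_j=\{|y-1/j|\le\rho_j\}$ are disjoint, and $3r_j<\rho_j/8$. Choose $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]$, and let $\zeta_j(y)=\zeta((y-1/j)/\rho_j)$. Define
$$h(x,y)=\sum_{j\ge2}\varepsilon_jr_j\,\zeta_j(y)\cos u_j.$$
The $j$th term has first derivatives $O(r_j^\beta)$ and second derivatives $O(r_j^{\beta-1})$. The supports are disjoint, so $h\in C^{1,\beta}$.

Multiply $h$ by a smooth cutoff in $x$ equal to one on $[-5,5]$. Take a large smooth convex body with a large flat top face at height zero, and replace part of that face by the graph of this function. The resulting boundary is the closed $C^{1,\beta}$ surface $\mathcal M$.

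The function depends only on the first two coordinates. It is $f=f_0+\sum_{j\ge2}f_j$, where
$$f_0=x-y-\frac{e^8}2\sum_{j\ge2}r_j\,\zeta_j(y)\sin4u_j,\qquad f_j=r_j^\alpha\big(\psi(w_j)\sin2u_j+\chi(w_j)\big).$$
For $y\le0$ we have $h=0$ and $f=x-y$. The function $f_0$ is Lipschitz, the $f_j$ have uniformly bounded $\alpha$-Hölder seminorms, and
$$\sum_{i\ge j}\|f_i\|_\infty\le Cj^{-8}.\tag{4.3}$$

To see that $f$ is $\alpha$-Hölder, consider a segment in the plane. If it meets at most two strips, then at most two of the $f_j$ vary on it. If it meets more, and $S_j$ is the highest, then it crosses $S_{j+1}$. Its length is then at least $c_0j^{-2}$, and Eq. (4.3) gives the required bound.

### 4.3 Estimates for the vector field

Assume now that $\alpha+2\beta=1$, so that $r_j^{\alpha-1}=\varepsilon_j^{-2}$. Given $t$, choose $k$ with $r_{k+1}\le t<r_k$. We call the two sets $\{|w_j|\le k^{-1/4}\}$, $j\in\{k-1,k\}$, the *windows*. Let $(\dot x,\dot y)$ denote the first two components of $-V_tf$.

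**Proposition 4.3.** *The following hold as $t\to0$, uniformly on the part of the graph where $|x|\le4$ and $-2\le y\le1/(k-1)$.*

- (a) *$(\dot x,\dot y)=(-1,1)+o(1)$ where $y\le-t^\delta$.*
- (b) *$\dot y\ge1/2$ outside the windows.*
- (c) *$\dot y<0$ where $y=1/(k-1)$.*
- (d) *$\dot x=1+o(1)$ in the windows.*
- (e) *$|\dot x|\le E_t(y)$, for a function $E_t$ with $\int_{-t^\delta}^{1/(k-1)}E_t(y)\,dy\to0$.*

*Proof.* Call $S_j$ *wide* if $t^\delta\le\rho_j/8$, and in that case call $\{|y-1/j|\le\rho_j/4\}$ its *core*. Since $k\le t^{-1/9}$ and $\delta>1/2$, all strips with $j\le k$ are wide. The windows lie in cores. A strip that is not wide has $j\ge c_0t^{-1/4}$. By Eq. (4.3), the sum of the $f_j$ over such strips is $O(t^2)$.

*Points outside the cores.* Let $\bar p=(x,y)$ be such a point. On the disc of radius $t^\delta$ about $\bar p$, each $f_j$ with $S_j$ wide is constant, and only strips with $j\ge k-1$ are met. Thus, on this disc,
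$$f=f_0+\text{const}+O(t^2),\qquad\partial_yf_0=-1+o(1)\ \text{a.e.},\qquad\|\nabla h\|\le C\varepsilon_{k-1}.$$
The term $O(t^2)$ contributes $O(t)$ to $V_tf$.

Write the horizontal displacement as $tz$. The kernel times the area element is
$$t^2e^{-\|z\|^2/2}\big(1+O(\varepsilon_{k-1}^2(1+\|z\|^2))\big)\,dz.$$
The vertical displacement is $O(\varepsilon_{k-1}t\|z\|)$, and $\Pi_p$ differs from the horizontal projection by $O(\varepsilon_{k-1})$. The projection of $U$ contains the disc of radius $t^\delta/2$. Since $f_0$ is Lipschitz, Gaussian integration by parts gives
$$-(\dot x,\dot y)=t^{-1}\mathbb E\big[Z\,(f_0(\bar p+tZ)-f_0(\bar p))\big]+o(1)=\mathbb E\,\nabla f_0(\bar p+tZ)+o(1).$$
This proves (a). It also shows that $\dot y=1+o(1)$ and $|\dot x|\le C$ outside the cores.

*Points in the core of $S_j$, $j\ge k-1$.* Here $U$ lies in the part of the strip where $\zeta_j=1$. Divide lengths, bandwidth and function values by $r_j$, which leaves the field unchanged. On $U$ we obtain the cylinder of Section 4.1, with $\varepsilon=\varepsilon_j$ and $\tau=t/r_j\ge1/2$. Up to a constant, the function becomes
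$$g(u,w)=u-w-\frac{e^8}2\sin4u+\varepsilon^{-2}\big(\psi(w)\sin2u+\chi(w)\big).$$

In the original units, the cylinder has slope at most one, and $r_jg$ has increments at most $C(1+\|q-p\|)$. Extending the integrals from $U$ to the whole cylinder therefore costs $O(t^\infty)$, uniformly in $j$. So Eq. (4.1) applies, and
$$\dot y=1+\varepsilon^{-2}\big(H_\tau\nu(w)-G(\sin2\,\cdot)(u)\,H_\tau\psi'(w)\big)+O(t^\infty),\tag{4.4}$$
where $|G(\sin2\,\cdot)|\le1$.

If $j>k$, then $\tau\ge1$. If $j\in\{k-1,k\}$, then $0<1-\tau\le C/k$, while $w^2\ge k^{-1/2}$ outside the window. In both cases Lemma 4.2(2) gives (b).

For $j=k-1$ we have $1-\tau\ge1/k$ and $\varepsilon^{-2}\ge(k-1)^2$. Also $H_\tau\psi'(0)=0$ by parity. At $w=0$, Eq. (4.4) and Lemma 4.2(3) give $\dot y\le2-c_0(k-1)^2/k<0$. This is (c).

In a window, $(\varepsilon,\tau,w)\to(0,1,0)$, and Lemma 4.2(1) gives
$$\varepsilon^{-2}|H_\tau\psi(w)|\le Ck^{2\beta N-N}\to0.$$
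We now use Lemma 4.1, together with $H_1(\sin4\,\cdot)=e^{-8}\sin4u$ and $H_1\chi(0)=\chi(0)$, to obtain
$$\partial_u\tilde g=1-2\cos4u+o(1),\qquad\varepsilon^2(\tilde g-g)=-\frac4b\sin2u+o(1),\qquad\varepsilon^{-2}\ell'=b\sin2u+o(1).$$
Consequently,
$$-\dot x=1-2\cos4u-4\sin^22u+o(1)=-1+o(1),$$
which is (d).

Finally, Eqs. (4.1) and (4.2) show that throughout the core
$$|\dot x|\le C+C\varepsilon^{-2}\tau^{-1}\big(|H_\tau\psi|+|\psi|+|H_\tau\chi-\chi|\big)(w).$$
We have $\|H_\tau\psi\|_{L^1}\le\|\psi\|_{L^1}$ and $\|H_\tau\chi-\chi\|_{L^1}\le\tau\|\nu\|_{L^1}$. Since $dy=r_j\,dw$ and $\tau\ge1/2$, the second term has $y$-integral at most $Cr_j\varepsilon_j^{-2}=Cr_j^\alpha$. Summing over $j\ge k-1$ proves (e). ∎

*Proof of Theorem 2.2.* Follow a solution until $s=2$ or $|x|=4$, whichever comes first. By (b) and (c), it remains in $-1\le y<1/(k-1)$. By (a), it first satisfies $y\ge-t^\delta$ at a time $s_0=|y_0|+o(1)$, and until then it is within $o(1)$ of $c$.

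By (b), each level of $y$ outside the windows is attained at most once. Let $A$ be the set of times after $s_0$ spent outside the windows. Changing variables from $s$ to $y$ on $A$, we find
$$|A|\le2\Big(\frac1{k-1}+t^\delta\Big)\to0,\qquad\int_A|\dot x|\,ds\le2\int_{-t^\delta}^{1/(k-1)}E_t(y)\,dy\to0.$$
At all other times after $s_0$, (d) applies. Hence $x(s)=x(s_0)+s-s_0+o(1)$ uniformly for $s\ge s_0$. For these times $-t^\delta\le y<1/(k-1)$, so the other two coordinates tend to zero. In particular $|x|\le3+o(1)$, and the solution is followed up to $s=2$. ∎

### 4.4 Distance to gradient fields

*Proof of Theorem 2.4.* Take the surface of Section 4.2 for the given $\alpha$ and $\beta$, and the $\alpha$-Hölder function $f=\sum_jr_j^\alpha\psi(w_j)\sin2u_j$. Choose $k$ as before, so that $S_k$ is wide and $t/r_k\to1$.

Consider the loop on $\mathcal M$ above the boundary of $[0,1]\times[1/k,\,1/k+\rho_k/4]$. It lies in the core of $S_k$, so we may again pass to the cylinder, now with $g=r_k^{\alpha-1}\psi(w)\sin2u$. By Eq. (3.1), the circulation of $V_tf$ along the loop is
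$$\oint(\tilde g-g)\,\ell'(u)\,dx+O(t^\infty).$$

The sides on which $x$ is constant contribute nothing. The upper side contributes $O(t^\infty)$, because $w=\rho_k/4r_k\ge t^{-1/2}$ there. On the lower side, Lemmas 4.1 and 4.2(1) give
$$(\tilde g-g)\ell'=-r_k^{\alpha+2\beta-1}\big(4\sin^22u+o(1)\big).$$
The circulation therefore has absolute value $(2+o(1))t^{\alpha+2\beta-1}$. The loop has bounded length, and every gradient has zero circulation. The result follows. ∎

## 5 Periodic orbits on smooth submanifolds

For smooth $\mathcal M$ and $u$, Appendix B gives the expansion
$$(2\pi t^2)^{-d/2}\int_{\mathcal M}K_t(p,q)u(q)\,dq\sim\sum_{l\ge0}t^{2l}L_lu(p),\tag{5.1}$$
which may be differentiated in $p$. Here $L_l$ is a differential operator of order at most $2l$, with $L_l1=\kappa_l$, $L_0=I$ and $L_1=\frac12\Delta+\kappa_1$. If the Taylor expansion of $u$ at $p$ starts with a homogeneous polynomial $P$ of degree $2l$ on $T_p\mathcal M$, then
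$$L_lu(p)=\mathbb E\,P(Z).\tag{5.2}$$

*Proof of Theorem 2.5.* If every $\kappa_l$ is constant, then $\nabla\log D_t=O(t^\infty)$. The first assertion follows from Eq. (3.1) and Lemma 3.1.

For the second, put $m=j+2$ and $\lambda=t^2$. In a coordinate ball, choose an embedded circle $\Gamma$ on which $\kappa_j$ is not constant. Its normal bundle in $\mathcal M$ is trivial. Take Fermi coordinates $(x,y)$, where $x$ is arclength and $y\in\mathbb R^{d-1}$, so that the metric is $I+O(\|y\|)$. Near $\Gamma$ let
$$f=\tfrac12\|y\|^2+a(x)y_1^3+\sum_{i=2}^ma_i(x)y_1^{2i},$$
with smooth periodic coefficients to be chosen. Once they are fixed, we extend $f$ from a small neighbourhood of $\Gamma$ to a smooth function that is positive off $\Gamma$.

*Reduction to a curve.* Define
$$\mathcal N=\sum_{l=0}^m\lambda^lL_lf,\qquad\mathcal D=\sum_{l=0}^m\lambda^l\kappa_l,\qquad\vartheta=d\mathcal N-f\,d\mathcal D=\vartheta_x\,dx+\vartheta_y\cdot dy.$$
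By Eqs. (3.1) and (5.1), $\mathcal D\,V_tf$ is the metric dual of $\vartheta$ up to $O(\lambda^{m+1})$. At $\lambda=0$ we have $\vartheta_y=y+O(\|y\|^2)$. The implicit function theorem therefore gives a smooth solution of $\vartheta_y=0$, of the form
$$y=Y(x,\lambda)=\lambda Y_1(x)+O(\lambda^2),\qquad Y_1=-\partial_yL_1f(x,0)=Y^0(x)-3a(x)e_1.$$
Here $Y^0$ does not depend on $a$ or on the $a_i$.

Let $\gamma(x)=(x,Y(x,\lambda))$, and expand $\mathcal N(\gamma)=\sum_{l=0}^m\lambda^ln_l(x)+O(\lambda^{m+1})$. Then $n_0=0$, and $n_1=(d-1)/2$ by Eq. (5.2). Writing $\kappa_j'$ for the derivative of $\kappa_j$ along $\Gamma$, we also have
$$f(\gamma)=\tfrac12\lambda^2\|Y_1\|^2+O(\lambda^3),\qquad\frac d{dx}\mathcal D(\gamma)=\lambda^j\kappa_j'+O(\lambda^{j+1}).$$
Since $\vartheta_y$ vanishes on $\gamma$, it follows that
$$\vartheta_x(\gamma)=\vartheta(\gamma')=\sum_{l=2}^m\lambda^ln_l'-\tfrac12\lambda^m\|Y_1\|^2\kappa_j'+O(\lambda^{m+1}).\tag{5.3}$$

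*Choice of the coefficients.* The first component of $Y_1$ can be prescribed freely through $a$, and $\kappa_j'$ takes both signs. We may thus choose $a$ so that $\frac12\|Y_1\|^2\kappa_j'$ has mean one on $\Gamma$.

We claim that adding $\tilde a(x)$ to $a_i$ changes $n_i$ by $(2i-1)!!\,\tilde a$ and leaves $n_l$ unchanged for $l<i$. Put $u=\tilde ay_1^{2i}$ and work in the region $\|y\|\le C\lambda$. For $l<i$, the function $L_lu$ vanishes on $\Gamma$ to order $2i-2l$. Hence
$$\lambda^lL_lu=O(\lambda^{i+1}),\qquad\lambda^l\partial_yL_lu=O(\lambda^i)\qquad(l<i).$$
By Eq. (5.2), $\mathcal N$ changes by $(2i-1)!!\,\tilde a\lambda^i+O(\lambda^{i+1})$. Moreover $\vartheta_y$ changes by $O(\lambda^i)$, and so does $Y$. Since $\partial_y\mathcal N=O(\lambda)$ in this region, the displacement of $\gamma$ changes $\mathcal N(\gamma)$ only by $O(\lambda^{i+1})$. This proves the claim.

We can therefore choose $a_2,\dots,a_m$ successively so that
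$$n_2=\dots=n_{m-1}=0,\qquad n_m'=\tfrac12\|Y_1\|^2\kappa_j'-1.$$
The last equation has a periodic solution because its right side has mean zero. Eq. (5.3) becomes $\vartheta_x(\gamma)=-\lambda^m+O(\lambda^{m+1})$.

*The dynamics.* Let $\xi=y-Y(x,\lambda)$, and let $\rho$ be small. For $\|\xi\|\le\rho$,
$$\vartheta_x=-\lambda^m+O(\lambda^{m+1}+\|\xi\|),\qquad\vartheta_y=\xi+O((\rho+\lambda)\|\xi\|).$$
The inverse metric is $I+O(\|\xi\|+\lambda)$, while $\mathcal D=1+O(\lambda)$ and $\partial_xY=O(\lambda)$. Thus Eq. (2.2) reads
$$x'=\lambda^m+O(\lambda^{m+1}+\|\xi\|),\qquad\xi'=-\xi+O\big((\rho+\lambda)\|\xi\|+\lambda^{m+1}\big).$$

Fix $\rho$ small enough. For all small $\lambda$ we then have $\|\xi\|'\le-\|\xi\|/2$ whenever $\lambda^{m+1/2}\le\|\xi\|\le\rho$. Every solution starting in $\|y\|<\rho/2$ enters the tube $\|\xi\|\le\lambda^{m+1/2}$ and stays there. In the tube $x'=\lambda^m(1+O(t))$, so the solution travels along $\Gamma$ forever.

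For small $t$ the field $V_tf$ is smooth, since the boundary of $U$ is a regular level set. The return map of the closed disc $\{x=0,\ \|\xi\|\le\lambda^{m+1/2}\}$ is therefore continuous, and Brouwer's theorem gives a fixed point. Its orbit has period $(|\Gamma|+O(t))\lambda^{-m}$. ∎

## 6 Conclusions

The descent property of Ref. [1] extends to all Lipschitz functions on closed $C^1$ submanifolds, and to all continuous functions on closed $C^{1,1/2}$ submanifolds. On the Hölder scale it extends exactly to the range $\alpha+2\beta>1$. This is also the range in which the projected operator always approaches a gradient field uniformly. The ascent and the periodic orbits both come from the last term of Eq. (3.1), which centring removes.

Our results concern the integral operator with the orthogonal projection, and our counterexamples have dimension at least two. We have not determined the threshold for curves, for oblique retractions, or for a finite sample whose size is coupled to $t$.

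## Appendix A. One-dimensional kernel estimates

*Proof of Lemma 4.1.* We have
$$e^{-(v-u)^2/\tau^2}\le\mathcal K\le\sqrt2\,e^{-(v-u)^2/2\tau^2},\qquad|\partial_u\mathcal K|\le2\tau^{-2}|v-u|\,\mathcal K.$$
Differentiation under the integral gives Eq. (4.2). For the Lipschitz bound at a point $u_0$, first subtract the constant $a(u_0)$ from $a$.

Now let $a$ be a linear function plus a trigonometric polynomial. The substitution $v=u+\tau z$ shows that $\ell$ and $Ga-a$ are smooth functions of $(\varepsilon^2,\tau,u)\in[0,1]\times[\frac12,2]\times\mathbb R$, periodic in $u$. At $\varepsilon=0$ we have $G=H_\tau$ and $\ell'=0$. This gives the convergence of $Ga$.

At $(\varepsilon,\tau)=(0,1)$,
$$\frac{\partial\ell}{\partial(\varepsilon^2)}=\frac12\,\mathbb E\big[\sin^2(u+Z)-(\cos(u+Z)-\cos u)^2\big].$$
The two expectations are
$$\mathbb E\sin^2(u+Z)=\tfrac12-\tfrac12e^{-2}\cos2u,$$
$$\mathbb E(\cos(u+Z)-\cos u)^2=1-e^{-1/2}+\big(\tfrac12+\tfrac12e^{-2}-e^{-1/2}\big)\cos2u.$$
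Hence $\partial\ell/\partial(\varepsilon^2)=\text{const}-\frac b2\cos2u$. Differentiating in $u$ completes the proof. ∎

*Proof of Lemma 4.2.* Let $\varphi_\tau$ be the Gaussian density of variance $\tau^2$, and put $\xi=w/\tau^2$. For compactly supported $\phi$,
$$H_\tau\phi(w)=\varphi_\tau(w)\int\phi(v)\,e^{-v^2/2\tau^2}e^{v\xi}\,dv.\tag{A.1}$$

The functionals $\psi(0)$ and $\int\psi(v)v^ie^{-v^2/2}dv$, $0\le i<4N$, are linearly independent on $C_c^\infty(-1,1)$. Choose $\psi$ so that the first equals $4/b$ and the others vanish, and replace it by its even part. Then $H_1\psi(w)=O(w^{4N})$. By the heat equation, $\partial_w^i\partial_{\tau^2}^lH_\tau\psi$ vanishes at $(w,\tau)=(0,1)$ whenever $i+2l<4N$. Taylor's theorem gives (1).

Let $Q(\xi)=\cosh2\xi-\cosh\xi$, and note that
$$Q(\xi)\ge c_0\min\{1,\xi^2\}\cosh2\xi.\tag{A.2}$$
The integral $\int\psi'(v)e^{-v^2/2}e^{v\xi}dv$ is $O(\xi^2)$ near zero and $O(\cosh\xi)$ everywhere. It is therefore $O(Q(\xi))$. For $\frac12\le\tau\le1$, Eq. (A.1) gives
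$$|H_\tau\psi'(w)|\le C_1\varphi_\tau(w)\big(Q(\xi)+(1-\tau)\cosh2\xi\big).\tag{A.3}$$

Take smooth even probability densities $m_0$ and $m_1$, compactly supported in $\{|v|<1\}$ and $\{2<|v|<3\}$ respectively. Set
$$\nu=2C_1e^{v^2/2}(m_1-m_0),\qquad\mu=(\tau^{-2}-1)/2.$$
For $\frac12\le\tau\le1$ we have $1-\tau\le\mu\le3(1-\tau)$, and
$$\frac{H_\tau\nu(w)}{2C_1\varphi_\tau(w)}=\int e^{-\mu v^2}\cosh(v\xi)\,(m_1-m_0)\,dv\ge Q(\xi)-9\mu\cosh2\xi.\tag{A.4}$$
Eqs. (A.2)–(A.4) prove (2) for $\tau<1$ close to $1$. They also show that $H_1(\nu\pm\psi')\ge0$ on $\mathbb R$. Applying the positive operator $H_{\sqrt{\tau^2-1}}$ proves (2) for $\tau>1$.

At $w=0$, the integral in Eq. (A.4) is at most $e^{-4\mu}-e^{-\mu}$. This proves (3). ∎

## Appendix B. Expansion of the Gaussian operator

We recall the standard derivation of Eq. (5.1); see Refs. [2, 7] for its first terms. Use the graph chart of Lemma 3.1, with a smooth cutoff that we omit from the notation. Up to $O(t^\infty)$, the left side of Eq. (5.1) is
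$$\mathbb E\Big[e^{-\|h(tZ)\|^2/2t^2}\,J(tZ)\,u\big(p+tZ+h(tZ)\big)\Big].$$
Here $h(v)=\frac12\mathrm{II}(v,v)+O(\|v\|^3)$, where $\mathrm{II}$ is the second fundamental form. Hence the integrand is smooth in $t$ and $p$, including at $t=0$, and its derivatives are bounded by polynomials in $\|Z\|$. It is invariant under $(t,Z)\mapsto(-t,-Z)$, so the expectation is even in $t$.

Taylor's theorem now gives Eq. (5.1), and the coefficient of $t^{2l}$ involves at most $2l$ derivatives of $u$. The factor multiplying $u$ is $1+O(t^2)$, which yields Eq. (5.2) and $L_1=\frac12\Delta+\kappa_1$. Finally,
$$\kappa_1=\tfrac12\,\mathbb E\|\mathrm{II}(Z,\cdot)\|^2-\tfrac18\,\mathbb E\|\mathrm{II}(Z,Z)\|^2=\tfrac14\|\mathrm{II}\|^2-\tfrac18\|\operatorname{tr}\mathrm{II}\|^2,$$
with Hilbert–Schmidt norms. The same invariant appears in the volume of small extrinsic balls [9]. For a surface in $\mathbb R^3$ it equals $(k_1-k_2)^2/8$.
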